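# Reward Feedback and the Exponent of the Distributional Simulation Lemma under Two-Sided Reward Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

World models are fitted by likelihood, while their return distributions are judged in Wasserstein distance. For discrete rewards, existing simulation lemmas turn a per-step KL error $\epsilon^2$ into a $W_p$ bound of order $\epsilon^{1/p}$. We determine how far this exponent can be raised as $\epsilon\to0$. We assume bounded rewards with two-sided noise, such as nondegenerate Bernoulli rewards, a fixed $p>1$, and any sufficiently large horizon $H=1/(1-\gamma)$.

The answer depends on whether the policy sees its rewards. If it does, the best exponent is $1/p+\Theta_p(1/H)$, and the obstruction is a threshold rule on the beliefs of a four-state POMDP. If it sees only observations and actions, the best exponent is $2/p$ for $p>2$ and $1-(1-1/p)e^{-\Theta(H)}$ for $p\le2$. These faster rates need no mixing, Lipschitz, or action-gap condition. They carry a prefactor exponential in $H$, which we show is unavoidable. The analysis also shows that all interior local dimensions of Bernoulli convolutions are exponentially close to one as $\gamma\to1$.

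## 1 Introduction

A distributional planner reports the law of the return that its world model predicts. Anonymous (2026) bounds the error of this prediction in the analysis of Offline Distributional World model Value Iteration (ODWVI). For a fixed latent policy, Theorem 2 of that paper gives

$$W_p(\eta,\hat\eta)\le\frac{\epsilon_R+\gamma L\epsilon_\tau}{1-\gamma},\tag{1}$$

where $\epsilon_R,\epsilon_\tau$ are $L^p$ coupling errors and $L$ is a Lipschitz constant of the learned return law. If rewards are $\pm1$ and one reward probability is wrong by $\epsilon$, then $\epsilon_R\ge2\epsilon^{1/p}$. No choice of latent metric makes (1) decay faster.

The theory of ODWVI uses beliefs that condition on rewards. Its implementation uses a recurrent encoder that reads only observations and actions. This leads to our question: *Can the exponent $1/p$ be improved, and does it matter whether rewards enter the belief?*

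Our contributions, for bounded rewards with two-sided noise and large $H$, are:

- We construct a four-state POMDP and a stationary belief policy on which the exponent of (1) can be raised by at most $64/H$. A general upper bound gains order $1/H$.
- For policies that do not read rewards, we raise the exponent to $\min\{1,2/p\}$, up to a loss exponentially small in $H$ and with a prefactor exponential in $H$. Examples show that the exponent, the loss for $p\le2$, and the prefactor are all necessary.
- We derive the corresponding minimax exponents for estimating return laws from trajectories.

## 2 Related Work

**DistRL.** Bellemare et al. (2023) develop the Wasserstein theory of return distributions. Wu et al. (2023) pass from likelihood guarantees to $W_p$ through a $1/p$-th power. Zhang et al. (2023) obtain the rate $N^{-1/(2p)}$ in tabular MDPs, and faster rates in other metrics when rewards have densities. Cheng and Zhang (2026) study finer $W_p$ rates for quantile methods, also with reward densities. We allow discrete rewards and history-dependent policies. Our transport lemma follows the one-dimensional principle that regions of low mass govern $W_p$ (Bobkov and Ledoux, 2019).

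**Bernoulli Convolutions.** Discounted sums of coins can be singular (Erdős, 1939), so we cannot assume that a return has a density. Mosquera and Shmerkin (2018) bound their Frostman exponent below by $1-O(H^{-1}\log H)$, and by $1-O(H^{-2}\log H)$ for fair coins. These are the best bounds we know on that exponent for all $\gamma$ near one. Baker (2012) bounds local dimensions from above at interior points. Kleptsyn et al. (2022) bound correlation dimension using test functions for a diffusion operator. We adopt the test-function idea, with a smoothed copy of the law itself in place of their Gaussian. Kloeckner (2019) studies Wasserstein stability of stationary measures of iterated function systems.

**Feedback.** Adaptively biased coins behave very differently from independent ones, both in randomness extraction (Santha and Vazirani, 1986) and in local limit estimates (Gurel-Gurevich et al., 2014). Our four-state example uses this effect, with Bayesian filtering supplying the feedback.

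## 3 Setting

### 3.1 Partially Observable Markov Decision Process

State and observation spaces are standard Borel, and the action space is finite. As in Anonymous (2026), the reward is drawn from $P_R(\cdot\mid s,a)$. Given $(s,a)$, it is independent of the next state and observation. Write

$$H=\frac1{1-\gamma},\qquad S_n=\sum_{t<n}\gamma^tR_t,\qquad Z=\sum_{t\ge0}\gamma^tR_t .$$

Fix $B\ge2$ and $0<\kappa\le1/10$. Unless stated otherwise, $c,C,H_0$ are positive constants depending only on $B,\kappa$, and their values may change between occurrences. Throughout, $1<p<\infty$.

**Assumption 1** (Two-sided reward noise). *Rewards lie in $[-B,B]$, and for every $s,a$,*
$$P_R(R\ge1\mid s,a)\ge\kappa,\qquad P_R(R\le-1\mid s,a)\ge\kappa .$$

Bernoulli rewards with means in $[\kappa,1-\kappa]$ satisfy this after the rescaling $r\mapsto2r-1$. Some noise condition is needed, since two absorbing states with different deterministic rewards already force the exponent $1/p$.

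### 3.2 Reward-Aware and Reward-Blind Policies

A *reward-aware* policy is any randomized function of past observations, actions, and rewards. A *reward-blind* policy uses only past observations and actions. Any policy acting on an observation-action encoder is reward-blind, including the critic-greedy policy of ODWVI.

### 3.3 World-Model Error

A world model is any kernel $\hat P(r,o'\mid\mathsf h,a)$ that predicts a reward in $[-B,B]$ and an observation from the history $\mathsf h$. It need not satisfy Assumption 1. It has *error at most $\epsilon$ under $\pi$* if

$$\mathbb E_{P,\pi}\,\mathrm{KL}\big(P(\cdot\mid\mathsf h_t,a_t)\,\|\,\hat P(\cdot\mid\mathsf h_t,a_t)\big)\le\epsilon^2\qquad\text{for every }t.\tag{2}$$

The left side is the excess log-loss at time $t$. Let $\eta$ and $\hat\eta$ be the laws of $Z$ when the same history-dependent policy runs in $P$ and in $\hat P$.

## 4 Distributional Error under Learned Dynamics

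We bound the mass of short intervals under $\eta$ from below and convert this into a Wasserstein bound.

### 4.1 Local Mass of Return Laws

**Lemma 1.** *Local Limit Bound at All Scales. Fix $M\ge1$ and $v\in(0,1]$, and let $C,H_0$ depend on $M,v$. Let $X_t$ be independent and centered, with $|X_t|\le M$ and $\operatorname{Var}X_t\ge v$. Put $Y=\sum_t\gamma^tX_t$ and $\rho=\exp(-vH/(384M^2))$. For $H\ge H_0$ and $0<r\le1$,*

$$\begin{aligned}
\mathbb P(|Y-y|\le r)&\ge e^{-CH}r^{1+\rho}&&\text{if }|y|\le\sqrt H,\\
\mathbb P(|Y-y|\le r)&\le e^{CH}r^{1-\rho}&&\text{for all }y.
\end{aligned}$$

For a law $\nu$, let $m(x)=\min\{\nu((-\infty,x)),\nu((x,\infty))\}$. Given $\beta\in(0,1]$ and $d\ge1$, call $\nu$ *$(\beta,d)$-connected* if

$$\nu([x-r,x+r])\ge\beta r^d\,m(x)\qquad\text{for all }x\in\mathbb R,\ 0<r\le1 .$$

**Lemma 2.** *Return-Law Connectedness. Under Assumption 1 and for $H\ge H_0$, the law $\eta$ is $(\beta,d)$-connected with*

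- *$d=H\log(1/\kappa)$ and $\beta=\kappa(2BH)^{-d}$ for every reward-aware policy;*
- *$d=1+e^{-cH}$ and $\beta=e^{-CH}$ for every reward-blind policy.*

### 4.2 Simulation Lemma

Define
$$\alpha_p(d):=\frac1p\min\Big\{2,\ 1+\frac{p-1}{d}\Big\}.$$
This exponent falls from $\min\{1,2/p\}$ at $d=1$ to $1/p$ as $d\to\infty$.

**Lemma 3.** *Transport Lemma. Let $\nu,\nu'$ be laws on $[-L,L]$, where $L\ge1$, and let $\nu$ be $(\beta,d)$-connected. If $|\sqrt{\nu(J)}-\sqrt{\nu'(J)}|\le h$ for every half-line $J$, then*
$$W_p(\nu,\nu')\le9L\,(8/\beta)^{1/d}\,h^{\alpha_p(d)} .$$

### 4.3 Error Bounds

**Theorem 1.** *Return-Law Error Bound. Suppose Assumption 1 holds, $H\ge H_0$, and the world model has error at most $\epsilon\in(0,1/2]$ under $\pi$. Then*
$$W_p(\eta,\hat\eta)\le K\big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{\alpha_p(d)},$$
*where*

- *$d=H\log(1/\kappa)$ and $K=CH^{5/2}$ if $\pi$ is reward-aware;*
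- *$d=1+e^{-cH}$ and $K=e^{CH}$ if $\pi$ is reward-blind.*

The second case also covers noisy feedback. Suppose the policy sees each reward only through a memoryless channel whose likelihood ratios are at most $\Lambda$. Then the reward-blind bound holds with $\kappa/\Lambda$ in place of $\kappa$ (Appendix B.2). For binary rewards, it suffices to flip each one with a fixed probability in $(0,1/2]$ before the encoder reads it.

## 5 Lower Bounds

In each example below, both the environment and the world model are POMDPs satisfying Assumption 1. Their entire trajectory laws have KL divergence at most $\epsilon^2$, which implies (2) by the chain rule.

### 5.1 Beliefs That Condition on Rewards

Consider states $u_+,u_-,s_+,s_-$, actions $a=\pm1$, and a single observation. The reward is $a\zeta$, where $\zeta=\pm1$ is drawn as follows.

| State | $u_+$ | $u_-$ | $s_+$ | $s_-$ |
|---|---|---|---|---|
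| $\mathbb P(\zeta=+1)$ | $9/10$ | $1/2$ | $3/4$ | $3/4$ |
| Initial belief $b_0$ | $5/8$ | $3/8$ | $0$ | $0$ |

The states $s_\pm$ are absorbing. From $u_j$, action $a$ leads to $s_{aj}$ with probability $1-\gamma$. Otherwise the state is redrawn from $b_0$. The policy plays $+1$ exactly when the true belief satisfies $b(s_+)\ge b(s_-)$.

**Theorem 2.** *Reward-Aware Lower Bound. For this POMDP and policy, every $\gamma\in[1/2,1)$, and every $\epsilon\in(0,1]$, some world model of error at most $\epsilon$ satisfies*
$$W_p(\eta,\hat\eta)\ge cH\,\epsilon^{1/p+64/H}.$$

The belief stores the discounted reward collected so far. The policy pushes this sum away from zero, which leaves almost no return mass near zero. A small model error must then be transported across that region.

The example satisfies the hypotheses of (1). Take the true belief as the latent state and use the discrete metric. The world model changes one probability at $b_0$ by $\epsilon/4$, so we may take $\epsilon_R=2(\epsilon/4)^{1/p}$, $\epsilon_\tau=(\epsilon/4)^{1/p}$, and $L=2H$.

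### 5.2 Policies That Ignore Rewards

**Theorem 3.** *Reward-Blind Lower Bounds. Let $H\ge12$. For each statement below, there are a one-action POMDP and world models of error at most $\epsilon$ that satisfy it.*

1. *For $0<\epsilon\le1$, $\ W_p(\eta,\hat\eta)\ge(H/3)\,\epsilon^{2/p}$.*
2. *For $0<\epsilon\le\epsilon_0(\gamma)$ and $d=1+e^{-3H}$, $\ W_p(\eta,\hat\eta)\ge(c/H)\,\epsilon^{(1+(p-1)/d)/p}$.*
3. *For $16e^{-H/32}\le\epsilon\le1$, $\ W_p(\eta,\hat\eta)\ge(H/16)\,\epsilon^{1/p}$.*

Parts 1 and 3 use two states. Part 2 uses a countable clock, which can be made finite when $\gamma^k=1/2$ for an integer $k$. Taking $\epsilon=16e^{-H/32}$ in part 3 shows that, for fixed $p$, the reward-blind prefactor in Theorem 1 must be exponential in $H$.

## 6 Results and Discussion

### 6.1 Optimal Exponents

Fix $\gamma$ and one of the two policy classes. Let $\omega(\epsilon)$ be the supremum of $W_p(\eta,\hat\eta)$ over POMDPs satisfying Assumption 1, policies in the class, and world models of error at most $\epsilon$.

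**Corollary 1.** *Simulation Exponents. For $H\ge H_0$, every limit point $\alpha$ of $\log\omega(\epsilon)/\log\epsilon$ as $\epsilon\to0$ satisfies*

$$\begin{aligned}
\alpha_p\big(H\log(1/\kappa)\big)&\le\alpha\le1/p+64/H&&\text{(reward-aware)},\\
\alpha_p(1+e^{-cH})&\le\alpha\le\alpha_p(1+e^{-3H})&&\text{(reward-blind)}.
\end{aligned}$$

This follows directly from Theorems 1–3.

Table 1: Exponents under Assumption 1, for fixed $p$ and large $H$. Higher is better.

| | $1<p\le2$ | $p>2$ |
|---|---|---|
| Bound (1), discrete rewards | $1/p$ | $1/p$ |
| Optimal, reward-aware | $1/p+\Theta(1-1/p)/H$ | $1/p+\Theta(1/H)$ |
| Optimal, reward-blind | $1-(1-1/p)e^{-\Theta(H)}$ | $2/p$ |

The constants in the reward-aware row may depend on $p$.

### 6.2 Estimation from Trajectories

Suppose we observe $N$ independent complete trajectories of a known policy in an unknown POMDP satisfying Assumption 1. Let $\mathcal R_N$ be the minimax expected $W_p$ error for estimating $\eta$, in the worst case over the policy class.

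**Corollary 2.** *Minimax Exponents. For $H\ge H_0$, every limit point of $-2\log\mathcal R_N/\log N$ lies in the corresponding interval of Corollary 1.*

For $W_2$ and large $H$, the rate is therefore close to $N^{-1/2}$ without reward feedback and close to $N^{-1/4}$ with it.

### 6.3 Discussion

The separation is asymptotic in $\epsilon$. By Theorem 3(3), it appears in the worst case only below an error level exponentially small in $H$. We do not determine the constants inside the $\Theta$ terms.

The upper bounds apply to every policy in each class, including greedy ones. The lower bounds concern policy evaluation, and the policy in Theorem 2 is not mean-optimal. Condition (2) is measured under the evaluated policy, so deriving it from offline data requires coverage. Finally, Assumption 1 excludes sparse deterministic rewards, and we make no claim about the ViZDoom benchmarks of ODWVI.

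## 7 Conclusion

Under two-sided reward noise and at long horizons, the exponent $1/p$ in the distributional simulation lemma is nearly optimal when beliefs condition on rewards. Withholding rewards from the policy raises the optimal exponent to nearly $\min\{1,2/p\}$, at the cost of a horizon-dependent prefactor. The inputs of the encoder thus affect how accurately a learned model can predict the return law.

## References

Anonymous. Offline distributional world model value iteration. Under review at ICLR 2027, 2026.

S. Baker. The growth rate and dimension theory of beta-expansions. arXiv:1208.6195, 2012.

M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

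Z. Cheng and Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.

P. Erdős. On a family of symmetric Bernoulli convolutions. *American Journal of Mathematics*, 61, 1939.

O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19, 2014.

V. Kleptsyn, M. Pollicott, and P. Vytnova. Uniform lower bounds on the dimension of Bernoulli convolutions. *Advances in Mathematics*, 2022. arXiv:2102.07714.

B. Kloeckner. Optimal transportation and stationary measures for iterated function systems. arXiv:1909.01655, 2019.

C. A. Mosquera and P. Shmerkin. Self-similar measures: Asymptotic bounds for the dimension and Fourier decay of smooth images. *Ann. Acad. Sci. Fenn. Math.*, 2018. arXiv:1710.06812.

M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 1986.

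R. Wu, M. Uehara, and W. Sun. Distributional offline policy evaluation with predictive error guarantees. In *ICML*, 2023.

L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.

## A Additional Theoretical Results

**Corollary 3.** *Local Dimensions of Bernoulli Convolutions. Let $\nu$ be the law of $\sum_{t\ge0}\pm\gamma^t$, with independent signs that are positive with probability $q\in[\kappa,1-\kappa]$. For every $\gamma$ with $H\ge H_0$, the Frostman exponent of $\nu$ is at least $1-e^{-cH}$. Moreover, for every $x\in(-H,H)$,*

$$\limsup_{r\to0}\left|\frac{\log\nu([x-r,x+r])}{\log r}-1\right|\le e^{-cH}.$$

*Proof.* After centering, Lemma 1 gives $\nu([x-r,x+r])\le e^{CH}r^{1-e^{-cH}}$ uniformly in $x$. The reward-blind case of Lemma 2 gives the lower bound, since $m(x)>0$ on $(-H,H)$. □

This replaces the polynomial deficits of Mosquera and Shmerkin (2018) by an exponentially small one.

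## B Proofs

### B.1 Proof of Lemma 1

We build approximate fixed points of the backup on densities and then correct them into sub- and supersolutions. Take $H$ large, so that $\gamma\ge1/2$ and $H\ge M^2$. Let $Y_t=\sum_{s\ge0}\gamma^sX_{t+s}$ have characteristic function $\varphi_t$ and variance $V_t\in[vH/2,M^2H]$.

**Fourier bounds.** Let $\xi_0=1/(2M)$ and let $X_t'$ be an independent copy of $X_t$. For $|\xi|\le\xi_0$,
$$|\mathbb Ee^{i\xi X_t}|^2=\mathbb E\cos\big(\xi(X_t-X_t')\big)\le1-v\xi^2/2 .$$
Multiplying these bounds gives the first estimate in

$$|\varphi_t(\xi)|\le e^{-vH\xi^2/8}\quad(|\xi|\le\xi_0),\qquad|\varphi_t(\xi)|\le\rho^3\quad(|\xi|>\xi_0).\tag{3}$$

For the second, discard the factors before the first $s$ with $\gamma^s|\xi|\le\xi_0$. That index has $\gamma^s|\xi|\ge\xi_0/2$, and the first estimate applies to the remaining factors.

**Approximate fixed points.** Let $U$ be independent of the $X_t$, with density $(1-|u|)_+$. Its characteristic function $\chi$ satisfies $0\le\chi\le1$, $\int\chi=2\pi$, and $1-\chi(\xi)\le\xi^2$. Let $f_t$ be the continuous density of $Y_t+\rho U$. Define the positive linear operator
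$$\mathcal T_tg(y)=\gamma^{-1}\,\mathbb E\,g\big((y-X_t)/\gamma\big).$$
Then $\mathcal T_tf_{t+1}$ is the density of $Y_t+\gamma\rho U$. Both densities vanish for $|y|>MH+1$. Fourier inversion and (3) give

$$\|\mathcal T_tf_{t+1}-f_t\|_\infty\le\frac1{2\pi}\int_{-\xi_0}^{\xi_0}\rho^2\xi^2\,d\xi+\rho^3\Big(\frac1\rho+\frac1{\gamma\rho}\Big)\le4\rho^2.\tag{4}$$

We also have, uniformly over $t$ and the laws of the summands,

$$\sup_y\Big|\sqrt{V_t}\,f_t(y)-(2\pi)^{-1/2}e^{-y^2/(2V_t)}\Big|\longrightarrow0\qquad(H\to\infty).\tag{5}$$

To see this, take any sequence of instances with $H\to\infty$ and substitute $\xi=z/\sqrt{V_t}$ in the inversion formula. By Lindeberg's theorem, $\varphi_t(\xi)\chi(\rho\xi)\to e^{-z^2/2}$ for each $z$. On $|\xi|\le\xi_0$, this function is dominated by $e^{-vz^2/(8M^2)}$. The other frequencies contribute at most $\sqrt{V_t}\rho^2\to0$. Dominated convergence proves (5).

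**A correction term.** Let $\psi(y)=1/(H+y^2)$ and $\psi_\gamma(y)=1/(\gamma^2H+y^2)$, so that $\mathcal T_t\psi(y)=\gamma\,\mathbb E\psi_\gamma(y-X_t)$. Direct calculation gives
$$\psi_\gamma\le4\psi,\qquad\psi_\gamma-\psi\le8\psi^2,\qquad|\psi_\gamma''|\le6\psi_\gamma^2,$$
and $\psi(z)\le3\psi(y)$ whenever $|z-y|\le M$. Since $X_t$ is centered, Taylor's theorem yields $\mathcal T_t\psi\le\gamma\psi+A\psi^2$ with $A=440M^2$.

Let $I=\{y:y^2\le2AH\}$. Outside $I$ we have $A\psi\le1/(2H)$. Hence

$$\mathcal T_t\psi\le\psi-\frac{\psi}{2H}+\frac A{H^2}\mathbf 1_I.\tag{6}$$

**Sub- and supersolutions.** Set
$$\lambda=8H\rho^2\big(H+(MH+1)^2\big),\qquad g_t^\pm=f_t\pm\lambda\psi .$$
By (4) and the support bound, $|\mathcal T_tf_{t+1}-f_t|\le\lambda\psi/(2H)$. For large $H$ we have $2\lambda\le\rho$. By (5), $f_t$ is at least a constant multiple of $H^{-1/2}$ on $I$, so $g_t^\pm\ge A/H$ there. Combining these facts with (6) gives
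$$\mathcal T_tg_{t+1}^+\le(1+\lambda/H)\,g_t^+,\qquad\mathcal T_tg_{t+1}^-\ge g_t^--(\lambda/H)(g_t^-)_+ .$$
Positivity of $\mathcal T_t$ turns the second inequality into $\mathcal T_t(g_{t+1}^-)_+\ge(1-\lambda/H)(g_t^-)_+$.

**Iteration.** Put $r_n=\rho\gamma^n$. The function $k_n=\mathcal T_0\cdots\mathcal T_{n-1}f_n$ is the density of $Y+r_nU$. We have $(g_n^-)_+\le f_n\le g_n^+$ and $r_n\le e^{-n/H}$. Iterating the preceding inequalities gives
$$r_n^{2\lambda}(g_0^-)_+\le k_n\le r_n^{-\lambda}g_0^+ .$$
The form of the density of $U$ gives
$$\frac{\mathbb P(|Y-y|\le r_n/2)}{2r_n}\le k_n(y)\le\frac{\mathbb P(|Y-y|\le r_n)}{r_n}.$$
Now $g_0^-\ge A/H$ on $I\supset[-\sqrt H,\sqrt H]$, and $g_0^+\le1+1/\rho$ everywhere. This proves the lower bound at the radii $r_n$ and the upper bound at the radii $r_n/2$. Consecutive radii differ by a factor of at most two, and $r_0=\rho\ge e^{-CH}$. Monotonicity extends both bounds to all $r\in(0,1]$. □

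### B.2 Proof of Lemma 2

For a reward-aware policy, let $\mathcal F_t=\sigma(R_0,\dots,R_{t-1})$. For a reward-blind policy, add to every $\mathcal F_t$ the entire sequence of states, actions, and observations. The law of this sequence does not involve the realized rewards. Conditionally on it, the rewards are therefore independent with laws $P_R(\cdot\mid s_t,a_t)$. In both cases, each of $\{R_t\ge1\}$ and $\{R_t\le-1\}$ has probability at least $\kappa$ given $\mathcal F_t$.

With noisy feedback, condition on the channel outputs as well. The rewards remain independent, and Bayes' rule bounds both probabilities below by $\kappa/\Lambda$. The reward-blind argument then applies unchanged.

**Reduction to targets near zero.** Write $Z_t=\sum_{s\ge0}\gamma^sR_{t+s}$. It suffices to prove

$$\mathbb P(|Z_t-y|\le r\mid\mathcal F_t)\ge\beta r^d\tag{7}$$

for every $\mathcal F_t$-measurable $y$ with $|y|\le2B$.

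Indeed, let $x\ge0$ and $\tau=\min\{t:S_t\ge x\}$, which is finite on $\{Z>x\}$. On $\{\tau=t\}$, the number $y=(x-S_t)/\gamma^t$ lies in $[-2B,0]$, and $|Z-x|\le|Z_t-y|$. Summing (7) over these events gives $\eta([x-r,x+r])\ge\beta r^d\,\mathbb P(Z>x)$. The case $x<0$ is symmetric.

We now condition on $\mathcal F_t$ and relabel time so that $t=0$.

**Steering.** Given $|D_0|\le4B$ and $|q|\le1/2$, define $D_{s+1}=(D_s+q-R_s)/\gamma$. Then

$$\gamma^nD_n=D_0+qH(1-\gamma^n)-S_n.\tag{8}$$

Call step $s$ good if $D_s\ge0$ and $R_s\ge1$, or if $D_s<0$ and $R_s\le-1$. For $H\ge8B$, a good step preserves the bound $|D_s|\le4B$, because $(4B-1/2)/\gamma\le4B$. Hence $\mathbb P(|D_n|\le4B)\ge\kappa^n$.

**Reward-aware policies.** Take $D_0=y$, $q=0$, and $n=\lceil H\log(2BH/r)\rceil$. On $\{|D_n|\le4B\}$, equation (8) gives
$$|Z-y|=\gamma^n|Z_n-D_n|\le2BH\gamma^n\le r .$$
Since $\kappa^n\ge\kappa\,(r/(2BH))^{H\log(1/\kappa)}$, inequality (7) follows.

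**Reward-blind policies.** Take
$$D_0=0,\qquad n=\lceil H\log(8B)\rceil,\qquad\mu=\mathbb EZ_n,\qquad q=\frac{y-\gamma^n\mu}{H(1-\gamma^n)} .$$
Here $\gamma^n\le1/(8B)$ and $|\mu|\le BH$, so $|q|\le1/2$ for $H\ge16B$. Equation (8) becomes
$$Z-y=\gamma^n(Z_n-\mu-D_n).$$
The variable $Z_n-\mu$ is independent of $D_n$ and satisfies Lemma 1 with $M=2B$ and $v=\kappa$. For $\sqrt H\ge4B$, we obtain
$$\mathbb P(|Z-y|\le r)\ge\kappa^ne^{-CH}r^{1+\rho}.$$
Since $n\le CH$, this proves (7). □

### B.3 Proof of Lemma 3

We may assume $0<h\le1$. For any coupling $(Z,Z')$,

$$\mathbb E|Z-Z'|^p=p\int\mathbb E\big[|Z-x|^{p-1}\mathbf 1\{x\text{ lies between }Z\text{ and }Z'\}\big]\,dx.\tag{9}$$

Let $F,F'$ be the distribution functions. Use the quantile coupling, driven by a uniform variable $U$. Fix $x\in[-L,L]$ that is an atom of neither law. Write $m=m(x)$ and $\Delta=|F(x)-F'(x)|$. The event in (9) has probability $\Delta$, and on it $|U-F(x)|\le\Delta$. The hypothesis on half-lines gives $\Delta\le2h\sqrt m+h^2$.

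Since $m(x+2r)\ge m-\nu((x,x+2r])$, connectedness at $x+2r$ gives
$$\nu((x,x+3r])\ge\beta r^dm/2\qquad(0<r\le1).$$
The same bound holds for $\nu([x-3r,x))$.

Suppose $m>h^2$, so that $\Delta\le3h\sqrt m$. Set $r=(8h/(\beta\sqrt m))^{1/d}$. If $r\le1$, both one-sided masses are at least $4h\sqrt m>\Delta$. Then $|Z-x|\le3r$ on the event in (9). If $r>1$, then $|Z-x|\le2L\le3Lr$.

With $\theta=(p-1)/d$, the integrand in (9) is therefore at most
$$3h\sqrt m\,(3L)^{p-1}(8/\beta)^\theta(h/\sqrt m)^\theta\le3(3L)^{p-1}(8/\beta)^\theta h^{1+\min\{\theta,1\}} .$$
If $m\le h^2$, then $\Delta\le3h^2$ and the same final bound holds. Integrating over $[-L,L]$ gives
$$W_p^p(\nu,\nu')\le2p\,(3L)^p(8/\beta)^\theta h^{p\alpha_p(d)} .$$
The claim follows from $(2p)^{1/p}\le3$ and $\theta/p\le1/d$. □

### B.4 Proof of Theorem 1

Let $n=\lceil H\log(1/\epsilon)\rceil\le2H\log(1/\epsilon)$. By (2), the chain rule, and data processing, the two laws of the first $n$ rewards have KL divergence at most $n\epsilon^2$.

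Draw the first $n$ rewards from the world model. Extend them using a version of the true conditional law of the later rewards that is supported on $[-B,B]^{\mathbb N}$. Call the resulting return law $\eta'$. Then
$$\mathrm{KL}(\eta\|\eta')\le n\epsilon^2,\qquad W_p(\eta',\hat\eta)\le2BH\gamma^n\le2BH\epsilon .$$
KL divergence dominates squared Hellinger distance, so $|\sqrt{\eta(J)}-\sqrt{\eta'(J)}|\le\epsilon\sqrt n$ for every half-line $J$. Lemmas 2 and 3 give
$$W_p(\eta,\hat\eta)\le9BH(8/\beta)^{1/d}(\epsilon\sqrt n)^{\alpha_p(d)}+2BH\epsilon .$$
The factor $(8/\beta)^{1/d}$ is at most $CH$ in the reward-aware case and at most $e^{CH}$ in the reward-blind case. Since $\alpha_p(d)\le1$, the theorem follows. □

### B.5 Proof of Theorem 2

**The belief.** We claim that

$$b_t(u_+)=\tfrac58\gamma^t,\qquad b_t(u_-)=\tfrac38\gamma^t,\qquad b_t(s_+)-b_t(s_-)=\tfrac12(1-\gamma)S_t.\tag{10}$$

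This holds at $t=0$. Suppose it holds at time $t$. Since $\frac58\cdot\frac9{10}+\frac38\cdot\frac12=\frac34$, we have $\zeta_t=+1$ with probability $3/4$ given the history. Observing $\zeta_t=a_tR_t$ leaves the masses of $s_+$, $s_-$, and $\{u_+,u_-\}$ unchanged. It makes the mass of $u_+$ minus that of $u_-$ equal to $\gamma^t\zeta_t/2$. The transition then adds $(1-\gamma)\gamma^ta_t\zeta_t/2$ to $b(s_+)-b(s_-)$ and redraws the remaining mass $\gamma^{t+1}$ from $b_0$. This proves (10).

Thus the $\zeta_t$ are i.i.d., and $a_t=+1$ exactly when $S_t\ge0$.

**Little mass near zero.** Put $y_t=S_t/\gamma^t$. Then $y_{t+1}=(y_t+a_t\zeta_t)/\gamma$, so $|y_{t+1}|\ge|y_t|+\zeta_t$. Also $|Z|\ge\gamma^n(|y_n|-H)$. For $n\ge8H$, Hoeffding's inequality gives

$$\mathbb P(|Z|\le H\gamma^n)\le\mathbb P\Big(\sum_{t<n}\zeta_t\le n/4\Big)\le e^{-n/32}.\tag{11}$$

In particular, $\mathbb P(Z=0)=0$.

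**The world model.** Lower the initial probability of $u_+$ to $5(1-\epsilon)/8$, and put the remaining mass on $u_-$. This lowers $\mathbb P(\zeta_0=+1)$ to $3/4-\epsilon/4$ and leaves the later $\zeta_t$ unchanged. The policy remains the same function of the history. Bounding KL by $\chi^2$ shows that the trajectory divergence is at most $\epsilon^2/3$.

With probability $8/9$, the walk $\zeta_1+\dots+\zeta_t$ never reaches $-2$. Since $|y_1|>1$, on this event every $y_t$ with $t\ge1$ has the sign of $\zeta_0$. Therefore
$$\eta((0,\infty))-\hat\eta((0,\infty))\ge\frac\epsilon4\Big(\frac89-\frac19\Big)\ge\frac\epsilon6 .$$
Take $n=\lceil32\log(12/\epsilon)\rceil+\lceil8H\rceil$. By (11), every coupling satisfies $\mathbb P(Z>H\gamma^n,\ \hat Z\le0)\ge\epsilon/12$. Using $\gamma\ge e^{-2/H}$,
$$W_p(\eta,\hat\eta)\ge H\gamma^n(\epsilon/12)^{1/p}\ge cH\epsilon^{1/p+64/H}.\qquad\square$$

### B.6 Proof of Theorem 3

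All three examples have a single observation.

**Part 1.** The environment stays in a state with fair $\pm1$ rewards, so $Z\le H$. With probability $\epsilon^2/2$, the world model starts instead in a second absorbing state. There the reward is $2$ with probability $9/10$ and $-1$ otherwise, so the mean return is $1.7H$. The trajectory divergence is at most $-\log(1-\epsilon^2/2)\le\epsilon^2$. By Jensen's inequality,
$$W_p^p(\eta,\hat\eta)\ge\mathbb E(\hat Z-H)_+^p\ge(\epsilon^2/2)(0.7H)^p .$$

**Part 2.** We place the discounted rewards on dyadic scales. As in Erdős (1939), this prevents Fourier decay. We then show that most short intervals have unusually little mass.

*Construction.* The state is the time $t$. Let $j(t)=\lfloor t\log_2(1/\gamma)\rfloor$ and $R_t=2^{-j(t)}\gamma^{-t}\zeta_t$, where the signs $\zeta_t$ are independent with $\mathbb P(\zeta_t=+1)=3/4$. Then $1\le|R_t|<2$ and
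$$Z=\sum_t2^{-j(t)}\zeta_t\in[-2H,2H].$$
Each value of $j$ occurs at most $1+H\log2\le H$ times.

The world model lowers $\mathbb P(\zeta_0=+1)$ by $\epsilon'=\epsilon/4$, at KL cost at most $\epsilon^2/3$. The two distribution functions differ by
$$\Delta(x)=\epsilon'\,\mathbb P(x-1<Z-\zeta_0\le x+1).$$
Thus $0\le\Delta\le\epsilon'$ and $\int_{-2H}^{2H}\Delta=2\epsilon'$.

*Fourier coefficients.* Fix an integer $k\ge0$ and factor $\mathbb Ee^{i\pi2^kZ}$ over $t$. A factor with $j(t)=k+l$ has modulus $1$ if $l\le0$, modulus $1/2$ if $l=1$, and modulus at least $\cos(\pi2^{-l})$ if $l\ge2$. Viète's formula $\prod_{l\ge2}\cos(\pi2^{-l})=2/\pi$ gives
$$|\mathbb Ee^{i\pi2^kZ}|\ge w:=\pi^{-H}.$$
We can therefore choose phases $\vartheta_k$ such that
$$\Phi(x)=\frac1n\sum_{k<n}\cos(\pi2^kx+\vartheta_k)\qquad\text{satisfies}\qquad\mathbb E\Phi(Z)\ge w .$$

Flipping $\zeta_t$ leaves the terms with $k\ge j(t)$ unchanged. It changes $n\Phi(Z)$ by at most $2\pi\min\{1,2^{n-j(t)}\}$. The squares of these bounds sum to at most $120Hn$. Put $r=2^{-n}$. McDiarmid's inequality, which extends to countably many variables by martingale convergence, gives for $H\ge12$

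$$\mathbb P(\Phi(Z)\le w/2)\le\exp\Big(-\frac{nw^2}{240H}\Big)\le r^{d-1}.\tag{12}$$

*Most intervals have little mass.* The cosines are orthogonal on every interval of length two, so $\int_{-2H}^{2H}\Phi^2\le(2H+1)/n$. For $n$ large in terms of $H$, the set
$$G=\{x\in[-2H,2H]:\Phi(x)\le w/4\}$$
therefore omits Lebesgue measure at most $1/4$. For such $n$, the function $\Phi$ also varies by at most $\pi/n\le w/4$ over distance $r$. By (12) and Fubini's theorem,
$$\int_G\eta([x-r,x+r])\,dx\le2r\,\mathbb P(\Phi(Z)\le w/2)\le2r^d .$$
Markov's inequality now gives $\eta([x-r,x+r])\le8r^d$ for all $x\in[-2H,2H]$ outside a set of measure at most $1/2$.

*Transport cost.* Under any coupling, almost every $x$ lies between $Z$ and $\hat Z$ with probability at least $\Delta(x)$. By (9),
$$W_p^p(\eta,\hat\eta)\ge r^{p-1}\int\big(\Delta(x)-\eta([x-r,x+r])\big)_+dx\ge r^{p-1}\Big(\frac32\epsilon'-32Hr^d\Big).$$
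Choose the least $n$ with $64Hr^d\le\epsilon'$. This $n$ is large enough when $\epsilon\le\epsilon_0(\gamma)$. Then $W_p^p\ge\epsilon'r^{p-1}$ and $r\ge\frac12(\epsilon'/(64H))^{1/d}$, which proves the claim.

**Part 3.** Use two absorbing states with $\pm1$ rewards of means $1/2$ and $-1/2$. The first has probability $1/2$ in the environment and $1/2-\epsilon/4$ in the world model. The KL cost is at most $\epsilon^2/3$.

By Hoeffding's inequality, the return exceeds $H/4$ in the first state, and is below $-H/4$ in the second, except with probability $e^{-H/32}$ in each case. Every coupling therefore satisfies
$$\mathbb P(Z>H/4,\ \hat Z<-H/4)\ge\epsilon/4-2e^{-H/32}\ge\epsilon/8 .$$
Hence $W_p(\eta,\hat\eta)\ge(H/2)(\epsilon/8)^{1/p}\ge(H/16)\epsilon^{1/p}$. □

### B.7 Proof of Corollary 2

Let $\eta_N$ be the empirical law of the returns. We apply the relative Vapnik–Chervonenkis inequalities to half-lines (Boucheron et al., 2005, Theorem 5.1). They state that, for $N\ge2$ and with probability at least $1-1/N$, every half-line $J$ satisfies
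$$|\eta(J)-\eta_N(J)|\le C\sqrt{\max\{\eta(J),\eta_N(J)\}\,\frac{\log N}{N}} .$$
On this event, Lemma 3 applies with $h=C\sqrt{\log N/N}$ and the parameters of Lemma 2. The complementary event adds at most $2BH/N$ to the expected error. This proves the upper bounds on $\mathcal R_N$.

For the lower bounds, take $\epsilon=N^{-1/2}$ in Theorem 2 and in parts 1 and 2 of Theorem 3. Each gives two admissible POMDPs whose $N$-trajectory laws have KL divergence at most one. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. Le Cam's two-point bound shows that every estimator has expected error at least $\frac12(1-2^{-1/2})W_p(\eta,\hat\eta)$ on one of them. □
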